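\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\FT}{\mathcal{F}_{\mathrm{Th}}}
\newcommand{\tT}{\theta_{\mathrm{Th}}}
\newcommand{\eT}{\varepsilon_{\mathrm{Th}}}

\title{Gramian Robustness Margins for Quantum Gates\\ under Time-Varying Hamiltonian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a certified perturbation radius for the trace-amplitude gate fidelity of a finite-dimensional closed quantum system. It covers simultaneous, arbitrarily time-varying Hamiltonian perturbations of known structure and bounded weighted root-mean-square size, and it allows imperfect nominal controllers. The radius is governed by the harmonic sum $\sum_i\lambda_i/i$ of the eigenvalues of a sensitivity Gramian. The Lipschitz radius of O'Neil \emph{et al.}, valid for one constant parameter, is governed by $\sum_i\lambda_i$ for a natural weight, and with that weight it is always strictly smaller. For perfect nominal controllers, no dimension-independent radius based only on upper bounds for the eigenvalues can exceed ours by more than a factor $1.56$, whatever the bounds and the threshold. For amplitude-bounded perturbations in dimension $N$, the first-order estimate of the margin becomes a certificate after division by $O(\sqrt{\ln N})$, and this order is necessary in the worst case. In a solvable example the improvement over the Lipschitz radius is of order $N/\sqrt{\ln N}$.
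\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} gates are designed on a model and run on a device whose Hamiltonian differs from it~\cite{weidner}. A robustness margin states how large the difference may be before the fidelity falls below a threshold. Building on differential sensitivity bounds~\cite{oneil2024}, O'Neil, Langbein, Weidner, Jonckheere, and Schirmer certify such a radius for one constant parameter~\cite[Thm.~2]{source}. They leave simultaneous parameters and trajectories within the gate to future work. Their radius, like the norm bounds in~\cite{lidar,berberich2024}, adds up the size of the perturbation over time, so it cannot exploit the fact that the dynamics rotate the perturbation into different directions. Filter functions describe this effect perturbatively~\cite{green}. Rigorous bounds that include averaging are due to Burgarth \emph{et al.}~\cite{burgarth}, Kosut, Lidar, and Rabitz~\cite{kosut}, and Berberich \emph{et al.}~\cite{berberich2025}. Their higher-order terms involve time-integrated operator norms, which can far exceed the first-order error. In geometry, the holonomy of a closed loop is bounded by the curvature over a spanning surface~\cite{chanillo,impens}.

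We show that first-order data control the fidelity to all orders. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gramian of the linearized map from the perturbation $\delta$ to the gate, with $\delta$ measured in a weighted root-mean-square norm $\|\delta\|_w$. Then the angle $\arccos\F$ changes by at most
\begin{equation}\label{eq:intro}
  \Big(\sum\nolimits_i\lambda_i/i\Big)^{1/2}\|\delta\|_w .
\end{equation}
Linearization suggests $\lambda_1$ in place of this sum, which is not valid in general. The argument of~\cite{source} leads to $\sum_i\lambda_i$, which can be as large as $(N^2-1)\lambda_1$. The harmonic sum never exceeds $(1+2\ln N)\lambda_1$.

The paper provides: (i)~the bound~\eqref{eq:intro} and a bound on the linearization error, both for perturbations of any size (Theorem~\ref{thm:sens}); (ii)~a safe radius for simultaneous time-varying perturbations that strictly improves~\cite[Thm.~2]{source} in its own setting (Theorem~\ref{thm:radius}); (iii)~for perfect nominal controllers, optimality of this radius within a factor $1.56$ among dimension-independent radii based on eigenvalue bounds, and the exact constant when the harmonic sum is much larger than $\lambda_1$ (Theorem~\ref{thm:optimal}); and (iv)~a lower bound on the margin for amplitude-bounded trajectories, with an upper bound for tight thresholds (Theorem~\ref{thm:amplitude}). A case study shows a gain that is polynomial in $N$ over~\cite{source} and over direct use of~\cite{burgarth,berberich2025}.

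\section{Gate Dynamics and Fidelity}

As in~\cite{source}, a closed system of dimension $2\le N<\infty$ evolves on $[0,t_f]$ by $\dot U=-\ii H(t)U$, $U(0)=I$, where
\[
  H(t)=H_0+\sum\nolimits_m f_m(t)H_m
\]
and the controls $f_m$ are piecewise constant. We use the normalized trace $\tr=N^{-1}\Tr$, the norms $\|X\|_1=\tr|X|$ and $\|X\|_2=(\tr X^\dagger X)^{1/2}$, and the operator norm $\|X\|_\infty$. The traceless Hermitian matrices form a real space $\hh$ of dimension $d=N^2-1$ with inner product $\langle X,Y\rangle=\tr XY$.

The fidelity with a target gate $U_f$ is $\F=|\tr U_f^\dagger U(t_f)|$. For unitary $V$, put $\Theta(V)=\arccos|\tr V|$. Unitaries are unit vectors for $\|\cdot\|_2$, and $\Theta(U^\dagger V)$ is their Fubini--Study distance. The triangle inequality for that distance gives
\begin{equation}\label{eq:triangle}
  |\Theta(U)-\Theta(V)|\le\Theta(UV)\le\Theta(U)+\Theta(V).
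\end{equation}

\section{Structured Perturbations and Their Gramian}

Fix Hermitian structures $\hat H_1,\dots,\hat H_p$ and real step functions $\alpha_j$, for example $\alpha_j=1$ for drift uncertainty or $\alpha_j=f_m$ for a control gain. The perturbed Hamiltonian is
\begin{equation}
  H(t)+\sum_{j=1}^p\mu_j(t)\alpha_j(t)\hat H_j ,
\end{equation}
where the $\mu_j$ are real integrable functions with nominal value zero. The model of~\cite{source} is the case of one constant parameter. We take $\hat H_j\in\hh$, since the trace affects only the global phase. Write $U_\mu(t)$ for the propagator, $\F_\mu$ for its fidelity, and $\theta_\mu=\arccos\F_\mu$.

Fix a center $\nu$, let $\mu=\nu+\delta$, and define
\[
  G_j(t)=\alpha_j(t)U_\nu(t)^\dagger\hat H_jU_\nu(t),\qquad
  A_\delta=\sum\nolimits_j\delta_jG_j .
\]
We assume that not all $G_j$ vanish. Then $U_\mu(t_f)=U_\nu(t_f)W_\delta$, where $W_\delta$ is the propagator of $A_\delta$ over $[0,t_f]$. Its first-order term is $-\ii S_\delta$, with $S_\delta=\int A_\delta\,dt$.

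A \emph{weight} is a family of step functions $w_j\ge0$ with $\sum_j\int w_j\,dt=1$ and $w_j>0$ wherever $G_j\ne0$. It defines the root-mean-square size
\begin{equation}\label{eq:rms}
  \|\delta\|_w=\Big(\sum_j\int\delta_j^2w_j\,dt\Big)^{1/2}\le\sup_{j,t}|\delta_j(t)|
\end{equation}
and the \emph{Gramian} $\G$, the symmetric operator on $\hh$ with
\begin{equation}\label{eq:gramian}
  \langle E,\G E\rangle=\sum_j\int\frac{\langle E,G_j(t)\rangle^2}{w_j(t)}\,dt,\qquad \frac00:=0 .
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be its eigenvalues, and set $\lambda_i=0$ for $i>d$. The first-order gain $\sup\|S_\delta\|_2/\|\delta\|_w$ equals $\sqrt{\lambda_1}$. Define the harmonic sum and the effective rank
\begin{equation}
  \Lambda=\sum_i\frac{\lambda_i}{i},\qquad
  \varrho=\sum_i\frac{\lambda_i}{\lambda_1}\in[1,d].
\end{equation}
The number $\Lambda$ is the Macaev norm of $\G$, familiar from the theory of Volterra operators~\cite{gohberg}. It satisfies
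\begin{equation}\label{eq:log}
  \lambda_1\le\Lambda\le\lambda_1(1+\ln\varrho).
\end{equation}
Indeed, $\Lambda/\lambda_1$ is at most the linear interpolation of the harmonic numbers at $\varrho$, which lies below the concave function $1+\ln\varrho$.

The \emph{natural weight} is $w_j=\|G_j\|_2/C$, where $C=\sum_j\|\hat H_j\|_2\int|\alpha_j|\,dt$. Taking the trace of $\G$ shows that $\sum_i\lambda_i=C^2$ for this weight.

\section{Sensitivity of the Fidelity to Finite Perturbations}

Theorem~\ref{thm:sens} rests on three lemmas. The first two bound a propagator by the Fourier coefficients of its generator, and the third bounds those coefficients by the Gramian.

For a square-integrable Hermitian function $B$ on $[0,1]$, let $W'=-\ii BW$, $W(0)=I$, and set
\[
  V_B=W(1),\qquad B_n=\int_0^1e^{-2\pi\ii ns}B(s)\,ds\quad(n\in\mathbb Z).
\]
If $h$ is $2\pi$-periodic and $V=e^{-\ii K}$ with $K$ Hermitian, write $h[V]=h(K)$. This does not depend on the choice of $K$.

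\begin{lemma}\label{lem:variational}
Let $c,\kappa>0$, let $h$ be real, $2\pi$-periodic and $c$-Lipschitz, and let $\beta=\sup_{x\in\mathbb R}\{h(x)-\kappa x^2/2\}$. Then
\[
  \tr h[V_B]\le\beta+\frac12\sum_{n\in\mathbb Z}\kappa_n\|B_n\|_2^2,\qquad
  \frac1{\kappa_n}=\frac1\kappa+\frac{\pi|n|}{c}.
\]
\end{lemma}

\begin{proof}
The Fej\'er means of $h$ are $c$-Lipschitz and converge uniformly, so we may assume that $h$ is a trigonometric polynomial. For $\eta>0$ define
\[
  J(B)=\tr h[V_B]-\frac12\sum_n(\kappa_n+\eta)\|B_n\|_2^2 .
\]
It suffices to prove $J\le\beta$ and let $\eta\downarrow0$. We show that $J$ has a maximizer and that this maximizer is constant in time.

Since $J(B)\le\max|h|-\frac\eta2\int\|B\|_2^2\,ds$, a maximizing sequence has a subsequence converging weakly in $L^2$ to some $B$. The corresponding propagators are unitary and uniformly $\frac12$-H\"older, so a further subsequence of them converges uniformly. Passing to the limit in $W(s)=I-\ii\int_0^sBW$ identifies the limit as the propagator of $B$. The quadratic penalty is weakly lower semicontinuous. Hence $B$ maximizes $J$.

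Write $V=V_B$. By Duhamel's formula, the derivative of $V_B$ in a Hermitian direction $E(s)$ is $-\ii V\int_0^1W^\dagger EW\,ds$. If $h(x)=\sum_lc_le^{-\ii lx}$, then $h[V]=\sum_lc_lV^l$ and $h'[V]=-\ii\sum_llc_lV^l$. By cyclicity, the derivative of $\tr h[V_B]$ is therefore $\int_0^1\tr(YE)\,ds$, where
\[
  Y(s)=W(s)\,h'[V]\,W(s)^\dagger .
\]
Stationarity of $J$ gives $Y_n=(\kappa_n+\eta)B_n$ for all $n$.

The function $Y$ is Hermitian and absolutely continuous, with $\|Y\|_\infty\le c$ and $Y'=-\ii[B,Y]\in L^2$. Since $V$ commutes with $h'[V]$, we have $Y(1)=Y(0)$. Thus $Y'$ has Fourier coefficients $2\pi\ii nY_n$. Put $Z=B-Y/(\kappa+\eta)$. Then $Z_n=z_nY_n$, where $z_0=0$ and, for $n\ne0$,
\begin{equation}\label{eq:zn}
  0<z_n=\frac{\kappa-\kappa_n}{(\kappa_n+\eta)(\kappa+\eta)}
  <\frac1{\kappa_n}-\frac1\kappa=\frac{\pi|n|}{c}.
\end{equation}
Because $[Y,Y]=0$, we have $Y'=-\ii[Z,Y]$, and so $\|Y'\|_2\le2c\|Z\|_2$ almost everywhere. Parseval's identity yields
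\[
  \sum_n\pi^2n^2\|Y_n\|_2^2\le\sum_nc^2z_n^2\|Y_n\|_2^2<\infty .
\]
By~\eqref{eq:zn}, $Y_n=0$ for all $n\ne0$. Hence $B$ is a constant matrix, and $J(B)\le\tr\big(h(B)-\kappa B^2/2\big)\le\beta$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $\psi(x)=\operatorname{dist}(x,2\pi\mathbb Z)$. Then
\begin{align}
  \Theta(V_B)^2&\le\sum_{n\in\mathbb Z}\frac{\|B_n\|_2^2}{1+2|n|},\label{eq:angle}\\
  \tr\psi[V_B]&\le\|B_0\|_2+\frac1\pi\sum_{n\ne0}\frac{\|B_n\|_2^2}{2|n|}.\label{eq:tracenorm}
\end{align}
\end{lemma}

\begin{proof}
Denote the right side of~\eqref{eq:angle} by $\vartheta^2$. Only the case $0<\vartheta<\pi/2$ needs proof. Apply Lemma~\ref{lem:variational} with $h=1-\cos$, $c=1$ and $\kappa=\sin\vartheta/\vartheta\ge2/\pi$. The function $\sin x/x$ exceeds $\kappa$ on $(0,\vartheta)$ and is below $\kappa$ on $(\vartheta,\infty)$, so $\beta=1-\cos\vartheta-\kappa\vartheta^2/2$. Moreover,
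\[
  \kappa_n=\frac{\kappa}{1+\pi\kappa|n|}\le\frac{\kappa}{1+2|n|}.
\]
It follows that $1-\Re\tr V_B\le1-\cos\vartheta$, which gives~\eqref{eq:angle}.

For~\eqref{eq:tracenorm}, take $h=\psi$ and $c=1$. Then $\beta\le1/(2\kappa)$, and $\kappa_n\le1/(\pi|n|)$ for $n\ne0$. The infimum of $1/(2\kappa)+\kappa\|B_0\|_2^2/2$ over $\kappa>0$ is $\|B_0\|_2$.
\end{proof}

\begin{lemma}\label{lem:kyfan}
Suppose that $B$ takes values in $\hh$ and that
\begin{equation}\label{eq:dominated}
  \int_0^1\langle E,B(s)\rangle^2ds\le r^2\langle E,\G E\rangle\qquad(E\in\hh).
\end{equation}
Then $\|B_0\|_2^2\le r^2\lambda_1$, and each of the sums over $n$ in~\eqref{eq:angle} and~\eqref{eq:tracenorm} is at most $r^2\Lambda$.
\end{lemma}

\begin{proof}
Define $Tv=\int_0^1vB\,ds$ for real $v\in L^2[0,1]$. Condition~\eqref{eq:dominated} says $TT^*\preceq r^2\G$, so the $i$th eigenvalue of $T^*T$ is at most $r^2\lambda_i$. For any orthonormal sequence $(e_i)$, Ky Fan's maximum principle~\cite{bhatia} gives
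\[
  \sum_{i\le m}\|Te_i\|_2^2\le r^2\sum_{i\le m}\lambda_i\qquad(m\ge1).
\]
The case $m=1$, $e_1=1$ bounds $B_0$. Multiplying by $1/m-1/(m+1)$ and summing over $m$ gives $\sum_i\|Te_i\|_2^2/i\le r^2\Lambda$.

For $n\ge1$, the values of $\|Tv\|_2^2$ at $v=\sqrt2\cos2\pi ns$ and $v=\sqrt2\sin2\pi ns$ add up to $\|B_n\|_2^2+\|B_{-n}\|_2^2$. For~\eqref{eq:angle}, take $e_1=1$ and let these two functions be $e_{2n}$ and $e_{2n+1}$. For~\eqref{eq:tracenorm}, let them be $e_{2n-1}$ and $e_{2n}$. In both cases the coefficient of $\|Te_i\|_2^2$ is at most $1/i$.
\end{proof}

Let $c_0=\max_{x>0}(1-\cos x)/x=0.7246\ldots$, attained at $x_0=2.3311\ldots$.

\begin{theorem}\label{thm:sens}
For every weight $w$ and every perturbation $\delta$ with $r=\|\delta\|_w<\infty$,
\begin{align}
  \Theta(W_\delta)&\le r\sqrt\Lambda,\label{eq:main}\\
  1-|\tr W_\delta|&\le c_0\big(r\sqrt{\lambda_1}+r^2\Lambda/\pi\big),\label{eq:sharp}\\
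  \|W_\delta-I+\ii S_\delta\|_1&\le2r^2\Lambda.\label{eq:remainder}
\end{align}
\end{theorem}

\begin{proof}
Both $\|W_\delta-W_{\delta'}\|_2$ and $\|S_\delta-S_{\delta'}\|_2$ are at most
\[
  \int\|A_{\delta-\delta'}\|_2\,dt\le\Big(\sum\nolimits_i\lambda_i\Big)^{1/2}\|\delta-\delta'\|_w .
\]
By density we may assume that $\delta$ is a step function and $r>0$.

We choose a clock adapted to $\delta$. The step function $u=r^{-2}\sum_j\delta_j^2w_j$ has integral one, and $A_\delta=0$ where $u=0$. Delete the intervals on which $u=0$, and set $s=\int_0^tu$ and $B(s)=A_\delta(t)/u(t)$. Then $V_B=W_\delta$ and $B_0=S_\delta$. By Cauchy--Schwarz,
\[
  \frac{\langle E,A_\delta\rangle^2}{u}\le r^2\sum_j\frac{\langle E,G_j\rangle^2}{w_j},
\]
and integration in $t$ gives~\eqref{eq:dominated}. Lemma~\ref{lem:kyfan} and~\eqref{eq:angle} now prove~\eqref{eq:main}. Lemma~\ref{lem:kyfan}, \eqref{eq:tracenorm} and $1-\cos x\le c_0\psi(x)$ prove~\eqref{eq:sharp}.

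For~\eqref{eq:remainder}, let $\tilde B(s)=2B(2s)$ on $[0,\frac12]$ and $\tilde B(s)=-2S_\delta$ on $(\frac12,1]$. Then $\tilde B_0=0$ and $V_{\tilde B}=e^{\ii S_\delta}W_\delta$. Also
\[
  \int_0^1\langle E,\tilde B\rangle^2
  =2\int_0^1\langle E,B\rangle^2+2\langle E,B_0\rangle^2
  \le4\int_0^1\langle E,B\rangle^2,
\]
so $\tilde B$ satisfies~\eqref{eq:dominated} with $2r$ in place of $r$. Since $|e^{-\ii x}-1|\le\psi(x)$, inequality~\eqref{eq:tracenorm} gives
\[
  \|W_\delta-e^{-\ii S_\delta}\|_1=\|V_{\tilde B}-I\|_1\le4r^2\Lambda/\pi .
\]
Finally, $\|e^{-\ii S_\delta}-I+\ii S_\delta\|_1\le\|S_\delta\|_2^2/2\le r^2\Lambda/2$, and $4/\pi+1/2<2$.
\end{proof}

\begin{corollary}
Suppose $\F_\nu>0$, and let $\zeta_\nu(\delta)$ be the derivative of the fidelity at $\nu$ in a direction $\delta$ with $\|\delta\|_w<\infty$. Then $|\zeta_\nu(\delta)|\le\sqrt{1-\F_\nu^2}\,\|S_\delta\|_2$ and
\[
  \F_{\nu+\delta}\ge\F_\nu+\zeta_\nu(\delta)-2\Lambda\|\delta\|_w^2 .
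\]
\end{corollary}

\begin{proof}
Let $V$ be $U_f^\dagger U_\nu(t_f)$ multiplied by the phase that makes $\tr V=\F_\nu$. Then $\zeta_\nu(\delta)=\Re\tr(-\ii VS_\delta)$. As $S_\delta$ is traceless, we may replace $V$ here by $V-\F_\nu I$, whose norm is $\|V-\F_\nu I\|_2=\sqrt{1-\F_\nu^2}$. This proves the first bound. The second follows from $\F_{\nu+\delta}\ge\Re\tr(VW_\delta)$ and~\eqref{eq:remainder}.
\end{proof}

The first bound is the estimate of~\cite[Thm.~1]{source} with the sum over control intervals kept inside the norm. The second turns the signed sensitivity into a guarantee for finite perturbations.

\begin{remark}
Without its denominators, \eqref{eq:angle} follows from the usual path-length bound~\cite{anandan}. For $B_0=0$, \eqref{eq:tracenorm} is a trace-norm relative of the holonomy bounds in~\cite{chanillo,impens}. The equation $Y'=-\ii[Z,Y]$ in Lemma~\ref{lem:variational} is a regularized matrix version of the traveling-wave equation for half-wave maps. Lenzmann and Schikorra proved that sufficiently fast finite-energy traveling waves with values in the sphere are constant~\cite[Thm.~2]{lenzmann}, and the last step of Lemma~\ref{lem:variational} is an analogous rigidity statement.
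\end{remark}

\section{Robustness Margins}

Fix a threshold $0<\FT<\F_\nu$, and write $\tT=\arccos\FT$ and $\eT=1-\FT$. We derive a safe radius from Theorem~\ref{thm:sens}, determine how far it can be improved, and then optimize the weight for amplitude constraints.

\paragraph{Certified safe radius}
For $p=1$, the constant $C_{\hat H}$ of~\cite{source} equals $\sqrt N\,C$. The radius certified there for constant perturbations is therefore
\begin{equation}
  r_\nu^{\mathrm L}=\frac{\F_\nu-\FT}{C\sin\tT}.
\end{equation}

\begin{theorem}\label{thm:radius}
For any weight $w$, let
\begin{equation}\label{eq:radius}
  r_\nu=\frac{\tT-\theta_\nu}{\sqrt\Lambda}.
\end{equation}
Every perturbation with $\|\delta\|_w\le r_\nu$ satisfies $\F_{\nu+\delta}\ge\FT$. If $\|\delta\|_w<r_\nu$, the fidelity exceeds $\FT$ on the whole segment from $\nu$ to $\nu+\delta$. For $p=1$ and the natural weight,
\begin{equation}\label{eq:gain}
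  r_\nu>\sqrt{\frac{\varrho}{1+\ln\varrho}}\;r_\nu^{\mathrm L}\ge r_\nu^{\mathrm L}.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:triangle} and~\eqref{eq:main}, $\theta_{\nu+x\delta}\le\theta_\nu+x\|\delta\|_w\sqrt\Lambda$ for $0\le x\le1$. This proves both safety statements. For~\eqref{eq:gain}, combine
\[
  \F_\nu-\FT=\int_{\theta_\nu}^{\tT}\sin x\,dx<(\tT-\theta_\nu)\sin\tT
\]
with $C^2=\lambda_1\varrho$ and~\eqref{eq:log}.
\end{proof}

By~\eqref{eq:rms}, the certified set contains all simultaneous trajectories with $|\delta_j(t)|\le r_\nu$, with no limit on their rate of variation.

\paragraph{One constant parameter}
The Gramian is a $d\times d$ matrix and costs more to form than one fidelity value. A cheaper bound is available for $p=1$ and constant $\delta$. With the natural weight, the function $B$ in the proof of Theorem~\ref{thm:sens} has $\sum_n\|B_n\|_2^2=\delta^2C^2$ and $\|B_0\|_2=|\delta|D$, where $D=\|\partial_\mu U_\mu(t_f)|_\nu\|_2\le C$. Bounding all coefficients with $n\ne0$ in~\eqref{eq:angle} by $1/3$ shows that $(C^2+2D^2)/3$ may replace $\Lambda$ in~\eqref{eq:radius} for such perturbations. This radius also exceeds $r_\nu^{\mathrm L}$. Either radius can serve as the step in the continuation method of~\cite[Alg.~1]{source}, and gives a longer certified step from every center.

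\paragraph{Optimality for every spectrum}
Let $\boldsymbol\lambda=(\lambda_i)$ be any nonzero, nonincreasing, nonnegative sequence of finite support, and put $\Lambda=\sum_i\lambda_i/i$. Consider all systems and weights, in all dimensions, for which $\F_0=1$ and the $i$th eigenvalue of the Gramian at $\nu=0$ is at most $\lambda_i$ for every $i$. Let $R(\boldsymbol\lambda)$ be the supremum of those $r$ for which $\|\delta\|_w\le r$ implies $\F_\delta\ge\FT$ in all of them.

\begin{theorem}\label{thm:optimal}
For every $\boldsymbol\lambda$ and every $0<\FT<1$,
\begin{equation}\label{eq:optimal}
  \frac{\tT}{\sqrt\Lambda}\le R(\boldsymbol\lambda)\le1.56\,\frac{\tT}{\sqrt\Lambda}.
\end{equation}
At a fixed threshold,
\begin{equation}\label{eq:limit}
  R(\boldsymbol\lambda)^2\Lambda\to\pi\eT/c_0\qquad\text{as }\Lambda/\lambda_1\to\infty .
\end{equation}
The upper bounds already hold for one constant parameter, a time-independent Hamiltonian, and the natural weight.
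\end{theorem}

\begin{proof}
The lower bound in~\eqref{eq:optimal} is Theorem~\ref{thm:radius}. For the upper bounds, define
\[
  \Sigma=\frac{\lambda_1}{x_0}+\sum_{n\ge1}\frac{\lambda_{2n+1}}{\pi n+x_0/2},
\]
and choose any $r>0$ with $\eT<c_0r^2\Sigma<1$. We construct an admissible system that violates the threshold at $\mu=r$.

Let $t_f=1$ and $\alpha_1=1$, with no controls. Take a direct sum of two-level blocks. On a block of type $n\ge0$, set
\[
  H_0=\pi n\sigma_z,\qquad\hat H_1=\frac{g_n}{r}\sigma_x,\qquad g_n^2=x_0^2+2\pi nx_0 .
\]
Blocks of type $n$ fill a fraction $q_n=\frac2N\lfloor N\bar q_n/2\rfloor$ of the dimension, where
\[
  \bar q_0=\frac{r^2\lambda_1}{g_0^2},\qquad
  \bar q_n=\frac{2r^2\lambda_{2n+1}}{g_n^2}\quad(n\ge1).
\]
This is possible because $\sum_n\bar q_n=r^2\Sigma/x_0<1/(c_0x_0)<1$. Both Hamiltonians vanish on the remaining levels. Put $U_f=e^{-\ii H_0}$, so that $\F_0=1$.

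The natural weight is $w_1=1$. On a block of type $n$,
\[
  G_1(t)=\frac{g_n}{r}\big(\sigma_x\cos2\pi nt-\sigma_y\sin2\pi nt\big).
\]
By orthogonality of the trigonometric functions, the Gramian has the eigenvalue $q_0g_0^2/r^2\le\lambda_1$ once, the eigenvalue $q_ng_n^2/(2r^2)\le\lambda_{2n+1}\le\lambda_{2n}$ twice for each $n\ge1$, and otherwise zeros. The system is therefore admissible.

At $\mu=r$, a block of type $n$ has energies $\pm(\pi n+x_0)$, and $U_f=(-1)^nI$ on it. Its normalized overlap with the target is thus $\cos x_0=1-c_0x_0$. Hence
\[
  \tr U_f^\dagger U_r(1)=1-c_0x_0\sum\nolimits_nq_n\longrightarrow1-c_0r^2\Sigma
\]
as $N\to\infty$. The limit lies in $(0,\FT)$, so $R(\boldsymbol\lambda)\le r$. Taking the infimum over $r$ gives
\begin{equation}\label{eq:Rsigma}
  R(\boldsymbol\lambda)^2\le\eT/(c_0\Sigma).
\end{equation}

Pairing the terms $i=2n+1$ and $i=2n+2$ of $\Lambda$, and using $x_0<\pi$, we obtain
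\begin{equation}\label{eq:pairing}
  \Lambda\le\frac32\lambda_1+\sum_{n\ge1}\frac{\lambda_{2n+1}}{n+1/2}
  \le\frac32\lambda_1+\pi\Big(\Sigma-\frac{\lambda_1}{x_0}\Big).
\end{equation}
Both $3x_0/2$ and $\pi$ are below $3.5$, so $\Lambda\le3.5\,\Sigma$. Now~\eqref{eq:Rsigma}, $\eT\le\tT^2/2$ and $1.75/c_0<1.56^2$ prove~\eqref{eq:optimal}.

Let $\Lambda/\lambda_1\to\infty$. By~\eqref{eq:pairing}, $\limsup\Lambda/\Sigma\le\pi$, so $\limsup R^2\Lambda\le\pi\eT/c_0$. Conversely, fix $0<b<\pi\eT/c_0$ and put $r^2=b/\Lambda$. The right side of~\eqref{eq:sharp} tends to $c_0b/\pi<\eT$, so eventually $R^2\Lambda\ge b$. This proves~\eqref{eq:limit}.
\end{proof}

The construction explains the harmonic sum. A coupling at frequency $2\pi n$, $n\ge1$, averages to zero, but it shifts the levels by an amount of order $1/n$ times its squared strength. The fidelity losses caused by these shifts add up.

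\paragraph{Amplitude-bounded trajectories}
Let $\mathcal M_\nu$ be the true trajectory margin of a given system: the supremum of those $r$ for which $\F_{\nu+\delta}\ge\FT$ whenever $|\delta_j(t)|\le r$ for all $j$ and $t$. The corresponding first-order gain is
\begin{equation}\label{eq:gamma}
  \gamma=\max_{|\delta_j(t)|\le1}\|S_\delta\|_2
  =\max_{E\in\hh,\ \|E\|_2=1}\sum_j\int|\langle E,G_j\rangle|\,dt .
\end{equation}
Let $\delta^\star$ attain the first maximum. Put $\chi=\|S_{\delta^\star}\|_\infty/\gamma\le\sqrt N$ and $\ell=\frac\pi2(1+2\ln N)$.

\begin{theorem}\label{thm:amplitude}
For every system and every threshold $0<\FT<\F_\nu$,
\begin{equation}\label{eq:amplitude}
  \mathcal M_\nu\ge\sup_wr_\nu\ge\frac{\tT-\theta_\nu}{\gamma\sqrt\ell}.
\end{equation}
If $8\chi\ell(\tT+\theta_\nu)<1$, then also $\mathcal M_\nu\le2(\tT+\theta_\nu)/\gamma$. For each fixed threshold there are systems with $\F_0=1$, $N\to\infty$ and $\gamma\mathcal M_0=O(1/\sqrt{\ln N})$, so the order of $\ell$ in~\eqref{eq:amplitude} cannot be reduced.
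\end{theorem}

\begin{proof}
We first show that $\inf_w\lambda_1\le\frac\pi2\gamma^2$. This is the little Grothendieck inequality~\cite{pisier}, and we give its standard proof for step weights. Let $P$ range over the positive semidefinite operators of trace one on $\hh$, and set $\phi_j=\langle G_j,PG_j\rangle^{1/2}$. Then $\lambda_1=\max_P\sum_j\int\phi_j^2/w_j$. The expression being maximized is convex in strictly positive $w$, and it is linear in $P$ on a compact convex set. The minimax theorem~\cite{fan} therefore allows us to exchange $\inf_w$ and $\max_P$.

For fixed $P$, approximate the piecewise continuous $\phi_j$ uniformly from above by positive step functions, and normalize these to a weight. This gives
\[
  \inf_w\sum_j\int\frac{\phi_j^2}{w_j}\le\Big(\sum_j\int\phi_j\Big)^2 .
\]
If $X$ is a centered Gaussian vector in $\hh$ with covariance $P$, then $\phi_j=\sqrt{\pi/2}\;\mathbb E|\langle X,G_j\rangle|$ and $\mathbb E\|X\|_2\le1$. By~\eqref{eq:gamma}, $\sum_j\int\phi_j\le\sqrt{\pi/2}\,\gamma$, as required. With~\eqref{eq:log} and $\varrho<N^2$ we obtain $\inf_w\Lambda\le\ell\gamma^2$. Theorem~\ref{thm:radius} and~\eqref{eq:rms} now give~\eqref{eq:amplitude}.

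For the upper bound, put $E=S_{\delta^\star}/\gamma$ and $\delta=(x/\gamma)\delta^\star$ with $x>0$, so that $S_\delta=xE$. Since $E$ is a traceless unit vector, \eqref{eq:remainder} optimized over $w$ gives
\begin{align*}
  \sin\Theta(W_\delta)&=\|W_\delta-(\tr W_\delta)I\|_2\\
  &\ge|\tr(EW_\delta)|\ge x-2\chi\ell x^2 .
\end{align*}
At $x=2(\tT+\theta_\nu)$, the last expression exceeds $\tT+\theta_\nu$ by hypothesis. Then $\theta_{\nu+\delta}>\tT$ by~\eqref{eq:triangle}, so $\mathcal M_\nu\le x/\gamma$.

Finally, use the construction in Theorem~\ref{thm:optimal} with $\lambda_i=1$ for $i\le2K+1$ and $\lambda_i=0$ otherwise. Keep $c_0r^2\Sigma$ at a fixed value in $(\eT,1)$. Rounding reduces $\sum_n\bar q_n$ by at most $2(K+1)/N$, so $N$ can be a fixed multiple of $K$. These systems have $\gamma\le1$ by~\eqref{eq:rms}, and $\mathcal M_0\le r=O(1/\sqrt{\ln K})$.
\end{proof}

\section{Case Study: A Pauli Cycle}

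We consider a qubit register for which the certificates have closed forms. Let $N$ be a power of two, $H_0=0$, and $\hat H_1=\sigma_z^{(1)}$, with controls spanning $\hh$. There are $2d$ intervals of unit length. On odd intervals a pulse is applied and $\alpha_1=0$. On even intervals the controls are off and $\alpha_1=1$. Each of the nonidentity Pauli strings $P_1,\dots,P_d$ is unitarily equivalent to $\hat H_1$, so we can choose the pulses to make $G_1=P_k$ on the $k$th idle interval. The target is the nominal gate.

For the natural weight, $C=d$ and all $d$ eigenvalues of $\G$ equal $d$. At a fixed threshold,
\[
  r_0^{\mathrm L}=\frac{\tan(\tT/2)}{d}\asymp\frac1{N^2},\qquad
  r_0=\frac{\tT}{\sqrt{d\sum_{i\le d}1/i}}\asymp\frac1{N\sqrt{\ln N}} .
\]

To bound the true margin, let $\delta=\pm r$ with independent uniform signs on the idle intervals, where $r\le\pi/4$. We have $|\tr W|^2=N^{-2}\sum_Q\tr(QWQW^\dagger)$, summed over all Pauli strings $Q$. On average, conjugation by $e^{\mp\ii rP_k}$ multiplies $Q$ by $\cos2r\le e^{-2r^2}$ if $Q$ anticommutes with $P_k$, and fixes it otherwise. Each $Q\ne I$ anticommutes with $N^2/2$ strings. Thus $\mathbb E\,\F_\delta^2\le N^{-2}+(1-N^{-2})e^{-N^2r^2}$, and
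\begin{equation}\label{eq:upper}
  \mathcal M_0\le\frac1N\Big(\ln\frac{N^2-1}{N^2\FT^2-1}\Big)^{1/2}
\end{equation}
whenever $N\FT>1$ and the right side is below $\pi/4$. So $r_0$ is within a factor $O(\sqrt{\ln N})$ of the true trajectory margin. Table~\ref{tab:pauli} evaluates these formulas.

\begin{table}[!t]
\caption{Radii for the Pauli cycle at $\FT=1-10^{-3}$.}\label{tab:pauli}
\centering
\begin{tabular}{@{}rccc@{}}
\toprule
$N$ & $r_0^{\mathrm L}$ from~\cite{source} & $r_0$ from Theorem~\ref{thm:radius} & Upper bound~\eqref{eq:upper}\\
\midrule
$8$   & $3.55\times10^{-4}$ & $2.59\times10^{-3}$ & $5.64\times10^{-3}$\\
$32$  & $2.19\times10^{-5}$ & $5.10\times10^{-4}$ & $1.40\times10^{-3}$\\
$128$ & $1.37\times10^{-6}$ & $1.09\times10^{-4}$ & $3.50\times10^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

Applied directly to this gate, the averaging bounds of~\cite{burgarth,berberich2025} certify at most $r=O(N^{-3/2})$, even for the constant perturbation $\delta=r$. The bound in~\cite[Eq.~(2.6)]{burgarth} on $\|W_\delta-I\|_\infty$ is
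\[
  \sup_t\Big\|\int_0^tA_\delta\Big\|_\infty\Big(1+\int\|A_\delta\|_\infty\Big)\ge r^2d^{3/2}.
\]
The sharper of the two bounds in~\cite[Thm.~2.1]{berberich2025} on $\sqrt{1-\F_\delta^2}$ contains the term
\[
  \frac{r^2}2\sum_j\Big\|\sum_{k>j}[P_j,P_k]\Big\|_\infty
  \ge r^2\sum_j\sqrt{n_j}\ge\frac{r^2dN}{\sqrt8}.
\]
Here $n_j$ counts the later strings that anticommute with $P_j$. The first inequality uses orthogonality of the products $P_jP_k$, and the second uses $n_j\le N^2/2$ and $\sum_jn_j=dN^2/4$.

This comparison is specific to the example. Those bounds can be better in other regimes, such as a constant perturbation that is cancelled to first order when the threshold is very tight. We have not evaluated the new radius on the controller ensemble of~\cite{source}.

\section{Conclusion}

For closed finite-dimensional systems, the harmonic sum of the Gramian eigenvalues bounds the loss of trace-amplitude fidelity under finite, simultaneous, time-varying Hamiltonian perturbations. With the natural weight, the resulting radius strictly exceeds the scalar Lipschitz radius, by a factor that can reach order $N/\sqrt{\ln N}$. For perfect nominal controllers it is within a factor $1.56$ of the best dimension-independent radius obtainable from bounds on the eigenvalues. The optimal radius for imperfect nominal controllers, and extensions to open systems and to worst-case state fidelity, are not determined here.

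\begin{thebibliography}{99}

\bibitem{weidner}
C.~A. Weidner \emph{et al.}, ``Robust quantum control in closed and open systems: Theory and practice,'' \emph{Automatica}, vol.~172, p.~111987, 2025.

\bibitem{oneil2024}
S.~P. O'Neil, E.~A. Jonckheere, and S.~Schirmer, ``Sensitivity bounds for quantum control and time-domain performance guarantees,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~169--174, 2024.

\bibitem{source}
S.~P. O'Neil, F.~C. Langbein, C.~A. Weidner, E.~A. Jonckheere, and S.~Schirmer, ``Fidelity-based robustness margins for quantum control,'' arXiv:2608.03698, 2026.

\bibitem{lidar}
D.~A. Lidar, P.~Zanardi, and K.~Khodjasteh, ``Distance bounds on quantum dynamics,'' \emph{Phys. Rev. A}, vol.~78, p.~012308, 2008.

\bibitem{berberich2024}
J.~Berberich, D.~Fink, and C.~Holm, ``Robustness of quantum algorithms against coherent control errors,'' \emph{Phys. Rev. A}, vol.~109, p.~012417, 2024.

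\bibitem{green}
T.~J. Green, J.~Sastrawan, H.~Uys, and M.~J. Biercuk, ``Arbitrary quantum control of qubits in the presence of universal noise,'' \emph{New J. Phys.}, vol.~15, p.~095004, 2013.

\bibitem{burgarth}
D.~Burgarth, P.~Facchi, G.~Gramegna, and K.~Yuasa, ``One bound to rule them all: From adiabatic to Zeno,'' \emph{Quantum}, vol.~6, p.~737, 2022, arXiv:2111.08961.

\bibitem{kosut}
R.~L. Kosut, D.~A. Lidar, and H.~Rabitz, ``A fundamental bound for robust quantum gate control,'' arXiv:2507.01215, 2025.

\bibitem{berberich2025}
J.~Berberich, T.~Fellner, R.~L. Kosut, and C.~Holm, ``Robustness of quantum algorithms: Worst-case fidelity bounds and implications for design,'' arXiv:2509.08481, 2025.

\bibitem{chanillo}
S.~Chanillo and J.~Van Schaftingen, ``Estimates of the amplitude of holonomies by the curvature of a connection on a bundle,'' arXiv:1905.01869, 2019.

\bibitem{impens}
F.~Impens and D.~Gu\'ery-Odelin, ``Quantum geometric limits for non-Abelian holonomies,'' arXiv:2605.28754, 2026.

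\bibitem{gohberg}
I.~C. Gohberg and M.~G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Providence, RI: Amer. Math. Soc., 1970.

\bibitem{bhatia}
R.~Bhatia, \emph{Matrix Analysis}. New York: Springer, 1997.

\bibitem{anandan}
J.~Anandan and Y.~Aharonov, ``Geometry of quantum evolution,'' \emph{Phys. Rev. Lett.}, vol.~65, pp.~1697--1700, 1990.

\bibitem{lenzmann}
E.~Lenzmann and A.~Schikorra, ``On energy-critical half-wave maps into $\mathbb S^2$,'' \emph{Invent. Math.}, vol.~213, pp.~1--82, 2018, arXiv:1702.05995.

\bibitem{pisier}
G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, pp.~237--323, 2012.

\bibitem{fan}
K.~Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, pp.~42--47, 1953.

\end{thebibliography}

\end{document}
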